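# The price of high levels in conditional quantile sequential estimation for stochastic codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the nearest-neighbor Robbins–Monro estimator of a conditional $\alpha$-quantile deteriorates as $\alpha\to1$. The risk is the worst-case mean squared error at one input of $\mathbb R^d$, over bounded codes with a Lipschitz conditional distribution function and an output density between $1$ and $\kappa\in(1,\infty]$ on an interval. For arbitrary deterministic bounded steps and numbers of neighbors, the risk curve lies above a member of an explicit one-parameter family. Each member is attained up to logarithms of $1-\alpha$ and of the maximal budget. In particular, a tuning that beats the slow rate $m^{-2/(\kappa(d+1))}$ at some time $m$ cannot go below $m^{-2/(d+1)}$ before $(1-\alpha)^{-(d+1)}$ observations. Over this range of sample sizes, the best tuning loses a factor $(1-\alpha)^{-(2\kappa-2)/(2\kappa-1)}$ against the minimax risk. For $\kappa=\infty$ this factor is $1/(1-\alpha)$. It becomes $(1-\alpha)^{-2/(d+2)}$ if the tuning may use past comparisons, and it disappears if the level used in the recursion may move. All these factors are sharp up to logarithms.

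**Keywords:** Stochastic code · Conditional quantile · Robbins–Monro algorithm · Nearest neighbors · Lower bounds

## 1 Introduction

A stochastic code returns an output $Y=g(X,\varepsilon)$ from an input $X\in\mathbb R^d$ and an independent random seed $\varepsilon$. From independent copies $(X_j,Y_j)$ of $(X,Y)$, one wants to estimate the quantile $\theta^*$ of level $\alpha\in[1/2,1)$ of $Y^x=g(x,\varepsilon)$ at a given input $x$. In reliability studies the tail probability
$$p=1-\alpha$$
is small and calls to the code are expensive. The dependence of the error on $p$ then matters as much as its dependence on the sample size.

### The algorithm

Labopin-Richard, Gamboa, Garivier and Stenger [7] localize the Robbins–Monro procedure [11] with nearest neighbors. Let $B_j$ be the closed ball centered at $x$ that passes through the $k_j$-th nearest point among $X_1,\dots,X_{j-1}$. Their recursion can be written
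$$\theta_j=\theta_{j-1}+\gamma_jI_j(\xi_j-p),\qquad I_j=\mathbb 1_{X_j\in B_j},\qquad \xi_j=\mathbb 1_{Y_j>\theta_{j-1}}.\tag{1}$$
For suitable powers $\gamma_j=j^{-\gamma}$ and $k_j=\lfloor j^\beta\rfloor$, they bound the mean squared error by a multiple of $n^{-1/(d+1)+\eta}$ beyond some rank. Their constant is of order $1/p$. They note that the bound degrades at high levels, and they end by asking for non-asymptotic lower bounds for the algorithm.

For a fixed level, the exponent of $n$ is well understood. The minimax rate is $n^{-2/(d+2)}$, as in regression [12]. Kernel-weighted recursions are known to reach such rates up to a logarithm; see [1] for conditional geometric medians. When the output density is bounded below, high levels make the statistical problem easier, since it approaches boundary estimation, with rate $n^{-2/(d+1)}$ (see [6, 3]).

For the recursion they make it harder, because a downward step is about $1/p$ times shorter than an upward one. This difficulty is known in the absence of covariates. Toulis, Horel and Airoldi [13] exhibit steps of the form $\gamma_1/j$ for which the iterate is stuck for a very long time. Joseph [4] replaces $\alpha$ in the update by a sequence of levels, and Wang, Tian and Wu [15] penalize overshooting and undershooting differently. These works do not say whether some other choice of steps would avoid the problem. Lower bounds valid for all step sequences exist in convex optimization, where being accurate at every time costs constant or logarithmic factors [16, 8]. We know of no such bound for high quantiles.

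We show that for (1) the cost is a power of $1/p$, and we compute this power. More precisely, we describe up to logarithms the optimal risk curves that (1) can produce with deterministic bounded steps. Section 2 states the results. Section 3 presents the codes behind the lower bounds. The proofs are in Appendix A, and Appendix B lists the constants.

## 2 Main results

### 2.1 Notation and assumptions

The input $x$ is fixed. We write $\bar F_x(t)=\mathbb P(Y^x>t)$. For a ball $B$ of center $x$ and radius $r_B>0$, we write $\bar F_B(t)=\mathbb P(Y>t\mid X\in B)$. For $1<\kappa\le\infty$, the class $\mathcal M_\kappa$ consists of the models satisfying four assumptions.

**Assumption A1.** $|\bar F_B(t)-\bar F_x(t)|\le r_B$ for all such balls $B$ and all $t$.

**Assumption A2.** $X$ has a density, and $\mathbb P(\|X-x\|\le r)\ge r^d$ for $0\le r\le1$.

**Assumption A3.** The code takes its values in $[0,3]$.

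**Assumption A4.** $Y^x$ has a density that vanishes outside an interval and lies between $1$ and $\kappa$ on it.

For $\kappa=\infty$ these are the hypotheses of [7] at the point $x$, with normalized constants. We have made explicit two properties used in the proofs of [7]: the lower bound on the mass of balls, and the absence of gaps in the support of $Y^x$.

Throughout, $\theta_0\in[0,3]$ is deterministic and $0\le\gamma_j\le1/2$. We consider two kinds of tunings. Both may depend on $\alpha$, $d$ and $\kappa$.

- A *deterministic tuning* consists of $\theta_0$ and arbitrary sequences $\gamma_j$ and $k_j\in\{1,\dots,j\}$. When $k_j=j$, the ball $B_j$ has radius $1$.
- In a *data-driven tuning*, $\gamma_j$ and the radius $\rho_j\in[0,1]$ of $B_j$ are arbitrary measurable functions of $(X_i,\xi_i)_{i<j}$ and of an independent randomization. This includes deterministic tunings and rules such as Kesten's [5].

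The steps $j^{-\gamma}$ of [7], applied to a code with values in $[0,6]$ and density at least $1/2$, become $j^{-\gamma}/2$ in our units.

The risk of a tuning is
$$R_n=\sup_{\mathcal M_\kappa}\mathbb E(\theta_n-\theta^*)^2 .$$
We set
$$N=p^{-(d+1)},\qquad \psi_n=\max\big\{n^{-1/(d+1)},\,(p/n)^{1/(d+2)}\big\}.$$
The first term of the maximum is the larger one for $n\le N$. The letters $c,C$ denote positive constants that depend only on $d$ and $\kappa$, and never on $\alpha$ or on the tuning. Upper bounds are stated up to a maximal budget $\bar n\geq 1$, which enters only through
$$\ell=2+\log(\bar n/p).$$

The following benchmark is a standard two-point bound. Theorem 4 shows that it is sharp up to a logarithm.

**Proposition 1.** *Every estimator based on $n$ observations has worst-case mean squared error at least $c\psi_n^2$ on $\mathcal M_\kappa$.*

### 2.2 The attainable risk curves

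For an integer $1\le m\le N$, put $\Pi_m(t)=1$ for $t<1$ and
$$\Pi_m(t)=\begin{cases}t^{-2/(\kappa(d+1))},&1\le t<m,\\ m^{-2/(d+1)},&m\le t\le N,\\ (p/t)^{2/(d+2)},&t>N,\end{cases}$$
with the convention $1/\infty=0$. This nonincreasing curve starts at a slow rate, drops to the minimax risk at time $m$, and stays flat until time $N$.

**Theorem 1.** *Let $1<\kappa\le\infty$. For every deterministic tuning and all integers $1\le m\le n\le N$,*
$$R_n\le m^{-2/(d+1)}\quad\Longrightarrow\quad R_m\ge c\,m^{-2/(\kappa(d+1))}.\tag{2}$$
*Consequently, for every deterministic tuning there is an integer $m\le N$ such that $R_n\ge c\,\Pi_m(n)$ for all $n\ge1$.*

**Theorem 2.** *Let $1<\kappa\le\infty$. For every integer $1\le m\le N$ and every $\bar n$, there is a deterministic tuning such that*
$$R_n\le \ell^{C}\,\Pi_m(n/\ell^{C})\qquad\text{for all }n\le\bar n .$$

**Sketch of proof.** Under A1, a ball of radius $\rho$ may produce large outputs with probability of order $\rho$. Above the target, the drift of (1) then points downward only if $\rho\lesssim p$. Correcting an overshoot takes about $1/p$ updates in such a ball, hence about $N$ observations. Before time $N$, overshoots are therefore essentially permanent.

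Now let $S=\sum_{j\le m}\gamma_jk_j/j$ and $\mu=m^{-1/(d+1)}$. On a code with density $\kappa$, the iterate comes within $\mu$ of the target when $S\approx\kappa^{-1}\log(1/\mu)$. A few more units of $S$ create an overshoot of order $\mu$, through bias if the balls are large and through variance if they are small. On a code with density $1$, the error is still of order $e^{-S}$. Comparing the two codes gives (2). The tuning of Theorem 2 follows the three pieces of $\Pi_m$.

**Comments on the curves.** If the sample size $n$ is known in advance, Theorem 2 with $m\approx\min(n/\ell^C,N)$ makes (1) minimax at time $n$, up to logarithms. The loss comes from asking for accuracy at several sample sizes, as one does with a sequential method.

It is well known that a step constant which is too small lowers the exponent of convergence [9]. Here a larger constant is penalized at later times. This is why the ratio $\kappa$ of the density bounds appears in an exponent that no deterministic tuning can improve.

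The two theorems give the best dependence on $\alpha$ for any prescribed rate.

**Corollary 1.** *Let $0<\sigma\le1$, $\sigma'=(\sigma-1/\kappa)_+$ and $\nu=2\sigma\sigma'/(1+\sigma')$. With $\bar n=N$, and with the infimum taken over deterministic tunings,*
$$c\,p^{-\nu}\le\inf\ \max_{n\le N}\ n^{2\sigma/(d+1)}R_n\le\ell^Cp^{-\nu}.$$
*In particular, the least possible value of $\max_{n\le N}R_n/\psi_n^2$ is $p^{-(2\kappa-2)/(2\kappa-1)}$ up to logarithms. For $\kappa=\infty$ it is $1/p$ up to logarithms.*

**Corollary 2.** *Let $\kappa=\infty$, $\gamma_j=j^{-\gamma}/2$ and $k_j=\lfloor j^\beta\rfloor$, with $0<\gamma\le\beta<1$. Then $R_n\ge c$ for all $n\le N$.*

**Comments on the constant of [7].** Let $\kappa=\infty$, and consider bounds $R_n\le K(\alpha)\,n^{-1/(d+1)}$ valid for all $n\le N$. For the power tunings, Corollary 2 forces $K(\alpha)\ge c/(1-\alpha)$, which is the order of the constant in [7]. Corollary 1 with $\sigma=1/2$ shows that other deterministic tunings reduce it to $(1-\alpha)^{-1/3}$ up to logarithms, and no further.

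### 2.3 Data-driven tunings and moving levels

A data-driven tuning can stop when upward steps become rare. This reduces the loss, but a power of $1/p$ remains.

**Theorem 3.** *Let $\kappa=\infty$. For every data-driven tuning and all $1\le m\le n\le N$, the inequality $R_m\le1$ implies $R_n\ge c\,m^{-2}$. Moreover, with $\bar n=N$, and with the infimum taken over data-driven tunings,*
$$c\,p^{-2/(d+2)}\le\inf\ \max_{n\le N}\ R_n/\psi_n^2\le\ell^Cp^{-2/(d+2)}.$$

The loss disappears if the level in the update may vary, an idea we take from [4]. Our choice of levels adds to $p$ a term of the order of the current error.

**Theorem 4.** *Let $\kappa=\infty$. For every $\bar n$ there are a deterministic tuning and deterministic numbers $q_j\geq p$ such that the recursion $\theta_j=\theta_{j-1}+\gamma_jI_j(\xi_j-q_j)$ satisfies $R_n\le C\ell\,\psi_n^2$ for all $n\le\bar n$.*

## 3 Examples

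The lower bounds specific to (1) use two kinds of codes. In both, $X$ is uniform on the unit ball centered at $x$, so a ball of center $x$ and radius $\rho\le1$ has probability $\rho^d$.

### 3.1 The slow code

Here $Y$ is uniform on $[2,3]$ and independent of $X$. This code belongs to every $\mathcal M_\kappa$, and $\theta^*=3-p$.

### 3.2 Codes with a rare large output

Let $J\subset[0,3/2]$ be an interval of positive length $w$, with $1/\kappa\le w\le1$. Given $\|X-x\|=r$, the code $\mathcal C_J$ returns a uniform point of $J$ with probability $1-r/2$, and a uniform point of $[3-r/2,3]$ with probability $r/2$. It models a failure mode that appears as the input moves away from $x$.

This code belongs to $\mathcal M_\kappa$. It also satisfies the hypotheses of [7] at every input with uniform constants. Indeed, its conditional distribution function is $\frac12$-Lipschitz in the input, and its conditional density is at least $1/2$ on its support.

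The mean of $r$ over a ball $B$ of center $x$ and radius $\rho\le 1$ is at least $\rho/2$. Hence
$$\bar F_B\ge\bar F_x\ \text{ everywhere},\qquad \bar F_B(t)\ge\rho/4\ \text{ for }t\le5/2.\tag{3}$$

### 3.3 Orders of magnitude

For $\alpha=0.95$ and $d=1,2,3$, the rank $N$ equals $400$, $8000$ and $160000$. For $\alpha=0.99$ it equals $10^4$, $10^6$ and $10^8$. We have not optimized the constants, so these numbers only indicate scales. Table 1 summarizes the case $\kappa=\infty$.

**Table 1.** Value of $\max_{n\le N}R_n/\psi_n^2$, up to logarithms.

| Procedure | Loss |
|---|---|
| Power tunings of Corollary 2 | $(1-\alpha)^{-2}$ |
| Best deterministic tuning | $(1-\alpha)^{-1}$ |
| Best data-driven tuning | $(1-\alpha)^{-2/(d+2)}$ |
| Moving level | $1$ |

## 4 Conclusion and perspectives

We have given non-asymptotic lower bounds for the algorithm of [7], valid for all deterministic tunings with bounded steps and sharp up to logarithms. The deterioration at high levels is a property of the recursion, since the minimax rate $\psi_n^2$ does not increase with $\alpha$. Moving the level removes it.

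Our results concern the last iterate and the worst case over $\mathcal M_\kappa$. The lower bounds use a second mode of the output near $x$, so smaller classes, such as additive codes, may have smaller exponents. Averaged iterates, data-driven tunings with finite $\kappa$, and the exact logarithmic factors also remain to be studied.

## A Technical lemmas and proofs

### A.1 Technical lemmas and notation

Let $\mathbb E_j$ be the conditional expectation given the first $j$ observations and the randomization. Set
$$D_j=\theta^*-\theta_j,\qquad P_j=\mathbb E_{j-1}I_j,\qquad u_j=\bar F_{B_j}(\theta_{j-1}).$$
Thus $\mathbb E_{j-1}(\theta_j-\theta_{j-1})=\gamma_jP_j(u_j-p)$. For a deterministic tuning, let $\bar\gamma_j=\gamma_jk_j/j$.

The iterate cannot decrease below $0$ or increase above $3$ by more than one step. Hence $-p\le\theta_j\le7/2$ and $|D_j|\le4$. The last bound also holds if $p$ is replaced in (1) by numbers $q_j\in[0,1]$. Assumption A4 gives, for $D>0$,
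$$\min(D,\tfrac12)\le\bar F_x(\theta^*-D)-p\le\kappa D,\qquad \bar F_x(\theta^*+D)\le(p-D)_+ .\tag{4}$$

The first two lemmas are classical.

**Lemma 1.** *For a deterministic tuning:*

1. *The $I_j$ are independent Bernoulli variables with means $k_j/j$.*
2. *$\mathbb EP_j=k_j/j$ and $\mathbb EP_j^2\le2(k_j/j)^2$.*
3. *If $1\le L\le k_j$, then $|P_j-k_j/j|\le C\sqrt{Lk_j}/j$ with probability at least $1-2e^{-L}$, where $C$ is absolute.*

*Proof.* We have $I_j=1$ exactly when $\|X_j-x\|$ has rank at most $k_j$ among the first $j$ distances. By Rényi's theorem [10], these sequential ranks are independent and uniform. For $k_j<j$, the variable $P_j$ is the $k_j$-th order statistic of $j-1$ uniform variables, so it has law $\mathrm{Beta}(k_j,j-k_j)$. For $k_j=j$ it equals $1$. This gives the second claim. The third follows from $\mathbb P(P_j>u)=\mathbb P(\mathrm{Bin}(j-1,u)<k_j)$ and Chernoff's bounds. ∎

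**Lemma 2** (see [2]). *Let $(\zeta_j)$ be adapted with $|\zeta_j|\le1$, and let $0<\lambda\le1$. With probability at least $1-\bar n^2e^{-L}$, for all $0\le s<t\le\bar n$,*
$$\sum_{s<j\le t}\zeta_j\le\sum_{s<j\le t}\big(\mathbb E_{j-1}\zeta_j+\lambda\mathbb E_{j-1}\zeta_j^2\big)+L/\lambda .$$

*Proof.* Since $e^y\le1+y+y^2$ for $|y|\le1$, the exponential of $\sum_{s<j\le t}(\lambda\zeta_j-\lambda\mathbb E_{j-1}\zeta_j-\lambda^2\mathbb E_{j-1}\zeta_j^2)$ is a supermartingale in $t$. Apply Markov's inequality and a union bound. ∎

The next lemma shows that overshoots persist until time $N$. Let
$$h(z)=\int_0^{\min(z_+,1)}s(1-s)^d\,ds,\qquad\text{so that}\qquad c\min(z_+,1)^2\le h(z)\le z_+^2/2 .$$
We shall use twice the inequality
$$t\rho^d\gamma z\le\rho^{d+1}\gamma(z+\gamma)+t^{d+1}z^2\qquad(t,\rho,\gamma,z\ge0).\tag{5}$$
It is clear if $\rho\ge t$. If $\rho<t$, its left side equals $\rho^{d-1}(\rho\gamma)(tz)\le\rho^{d+1}\gamma^2+\rho^{d-1}t^2z^2$.

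**Lemma 3.** *There is $p_0=p_0(d)>0$ with the following property. Run any data-driven tuning on a code $\mathcal C_J$, with $p\le p_0$. Let $b\le3/2$ and $z_j=\theta_j-b$. For every $n\le N$ and every stopping time $\tau\le n$,*
$$\mathbb Eh(z_\tau)+\sum_{j\le n}\mathbb EW_j\le C\,\mathbb Eh(z_n),\qquad W_j=\rho_j^{d+1}\gamma_j(z_{j-1}+\gamma_j)\,\mathbb 1_{0\le z_{j-1}\le1/2}.$$

*Proof.* We first prove that
$$\mathbb E_{j-1}h(z_j)\ge(1-Cp^{d+1})\,h(z_{j-1})+cW_j.\tag{6}$$
Write $z,\rho,\gamma,u$ for $z_{j-1},\rho_j,\gamma_j,u_j$. Since $\alpha\ge1/2$ and $h$ is nondecreasing,
$$\mathbb E_{j-1}h(z_j)-h(z)\ge\Delta:=\rho^d(u\Delta_+-\Delta_-),$$
where $\Delta_+=h(z+\gamma/2)-h(z)$ and $\Delta_-=h(z)-h(z-p\gamma)$. By (3), $u\ge\rho/4$ whenever $z\le1$.

*Case $z<0$.* Then $\Delta_-=0$, and (6) holds.

*Case $0\le z\le1/2$.* On $[0,3/4]$ we have $4^{-d}s\le h'(s)\le s$. Hence $\Delta_+\ge4^{-d}\gamma(z+\gamma)/8$ and $\Delta_-\le p\gamma z$. With $c_1=4^{-d}/64$, this gives
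$$\Delta\ge2c_1W_j-p\rho^d\gamma z .$$
Inequality (5) with $t=p/c_1$ yields $\Delta\ge c_1W_j-Cp^{d+1}z^2$. Since $z^2\le Ch(z)$, (6) follows.

*Case $z>1/2$.* Here $h(z)\ge c$, so it suffices to prove $\Delta\ge-Cp^{d+1}$. Put $v=(1-z)_+$. Since $h'(s)\le(1-s)_+^d$, we have $\Delta_-\le p\gamma(v+p)^d$. This settles the case $v\le p$. If $v>p$, integrating $h'$ over $[z,z+\gamma v/2]$ gives $\Delta_+\ge2^{-d-2}\gamma v^{d+1}$. Therefore
$$\Delta\ge\gamma(\rho v)^d\big(2^{-d-4}\rho v-2^dp\big).$$
The right side is negative only if $\rho v\le Cp$, so it is at least $-Cp^{d+1}$. This proves (6).

Let $\omega=1-Cp^{d+1}$, and choose $p_0$ so that $\omega\ge1/2$. By (6), both $\omega^{-j}h(z_j)$ and $\omega^{-j}h(z_j)-c\sum_{i\le j}W_i$ are submartingales. Since $\omega^{-n}\le e^{2C}$ for $n\le N$, optional stopping gives the result. ∎

**Convention for the upper bounds.** We put $L=C_0\ell$, with $C_0=C_0(d,\kappa)$ large, and consider only times up to $\bar n$. Each construction invokes Lemma 1(3), Lemma 2 or a Chernoff bound at most $C\bar n$ times. All their conclusions hold outside an event of probability at most $C\bar n^3e^{-L}\le(p/\bar n)^2$. This event contributes at most $16\psi_n^2$ to the risk, and we argue on its complement.

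A *stage* with parameters $(q,\gamma,\rho,A)$ is a block of $2T$ consecutive times, where $T=\lceil4A/(\gamma\rho^d)\rceil$. During the first $T$ times the steps are zero. During the last $T$ times we use
$$\gamma_j=\gamma,\qquad k_j=\lceil j\rho^d/2\rceil,$$
and $q$ in place of $p$ in (1).

**Lemma 4.** *There is an absolute constant $c_0>0$ with the following property. Consider a stage and a number $0<\delta\le4$ such that*
$$p\le q\le p+\frac\delta{64},\qquad\gamma\le\frac{c_0\delta^2}{L(q+\delta)},\qquad\rho\le\frac\delta{64},\qquad A\ge32 .$$
*In the second half of the stage, $\rho_j\le\rho$ and $A\le\gamma\sum P_j\le5A$. Moreover:*

*(a) If $D_j\le\delta$ at the start, then $D_j\le2\delta$ throughout and $D_j\le\delta/2$ at the end.*

*(b) The same holds for $-D_j$, provided that $\rho\le\min(q,\delta)/64$ and $A\ge32\delta/\min(q,\delta)$.*

*Proof.* In the second half, $j\rho^d/2\ge2A/\gamma\ge16L/c_0$. For $c_0$ small, Lemma 1(3) gives $\rho^d/4\le P_j\le\rho^d$. The bounds on $\gamma\sum P_j$ follow, and A2 gives $\rho_j\le\rho$.

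In case (a), set $Z_j=D_j$ and $v=\delta/16$. In case (b), set $Z_j=-D_j$ and $v=\min(q,\delta)/16$. In both cases $vA/2\ge\delta$. Suppose that $Z_{j-1}>\delta/8$. By (4) and A1,
$$u_j-q\ge\delta/8-(q-p)-\rho\ge v\quad\text{in case (a)},$$
$$q-u_j\ge\min(q,\delta/8)-\rho\ge v\quad\text{in case (b)}.$$
Thus $\zeta_j=(Z_j-Z_{j-1})/\gamma$ has conditional mean $-P_jv_j$, where $v_j=|u_j-q|\ge v$. Its conditional second moment is at most $P_j(u_j+q)\le P_j(v_j+2q)$.

Apply Lemma 2 with $\lambda=v/(2v+4q)$. We have $\lambda(v_j+2q)\le v_j/2$. We also have $1/\lambda\le66(q+\delta)/\delta$, so $\gamma\le\gamma L/\lambda\le\delta/8$ for $c_0$ small. Therefore, on every interval $(s,t]$ of the second half on which $Z_{j-1}>\delta/8$,
$$Z_t\le Z_s-\frac v2\,\gamma\sum_{s<j\le t}P_j+\frac\delta8.\tag{7}$$

As long as $Z$ stays above $\delta/8$, (7) bounds it by $9\delta/8$. Since $vA/2\ge\delta$, it also forces $Z\le\delta/8$ at some time of the stage. Every later excursion above $\delta/8$ starts below $\delta/8+\gamma$, so by (7) it stays below $3\delta/8$. ∎

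The *standard stage* $(\delta,q)$ is the stage with
$$\gamma=\frac{c_0\delta^2}{L(q+\delta)},\qquad\rho=\frac{\min(q,\delta)}{64},\qquad A=\frac{32\delta}{\min(q,\delta)}.$$
It turns the bound $|D_j|\le\delta$ into $|D_j|\le\delta/2$, and its length is at most
$$CLq\,\min(q,\delta)^{-(d+2)}.\tag{8}$$

### A.2 Proof of Proposition 1: the minimax benchmark

We use Le Cam's bound [14, Chapter 2]. If two laws of the sample are within total variation $1/2$ and their targets differ by $\Delta$, then every estimator has risk at least $\Delta^2/16$ under one of them. Let $X$ be uniform on the unit ball centered at $x$, and let $r=\|X-x\|$. Let $U$ be uniform on $[0,1]$ and independent of $X$.

For $n\le N$, put $\delta=(2n)^{-1/(d+1)}$ and compare $Y=U$ with $Y=U+(\delta-r)_+$. Both codes belong to $\mathcal M_\kappa$. Their targets differ by $\delta$, and the total variation distance between the samples is at most $n\delta^{d+1}=1/2$.

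For $n>N$, put $\delta=\psi_n<p$, $a=(1+\min(\kappa,2))/2$ and $\eta=1-1/a\le1/3$. Compare $Y=U/a$ with $Y=U'/a$, where the conditional density of $U'$ on $[0,1]$ is
$$1+\frac{\eta(\delta-r)_+}{p}\big(\mathbb 1_{[1-p,1]}-\mathbb 1_{[1-2p,1-p)}\big).$$
The output densities lie in $[1,\min(\kappa,2)]$, and A1 holds. The targets differ by at least $\eta\delta/2$. Bounding the Kullback divergence of one observation by its $\chi^2$ divergence, the divergence between the samples is at most $2n\eta^2\delta^{d+2}/p\le2/9$. Pinsker's inequality completes the proof. ∎

### A.3 Proof of Theorem 1: lower bound for deterministic tunings

Let $\mu=m^{-1/(d+1)}\ge p$, and assume that $R_n\le\mu^2$. We may suppose that $\mu\le\mu_0$ for a small constant $\mu_0\le p_0$. Otherwise $m$ is bounded, and Proposition 1 gives (2). Set $S=\sum_{j\le m}\bar\gamma_j$.

**Step 1: a bound on $S$.** We prove that
$$S\le\kappa^{-1}\log(1/\mu)+C.\tag{9}$$
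Run the algorithm on $\mathcal C_{[0,w]}$, where $w=1/\kappa$ if $\kappa<\infty$ and $w=\mu$ if $\kappa=\infty$. The target is $\theta^*=\alpha w$.

Take $b=\theta^*-2\mu$ in Lemma 3, so that $z_j=2\mu-D_j$. Then $\mathbb Eh(z_n)\le R_n+4\mu^2\le5\mu^2$. Since $z_j\le5$, the lemma gives
$$\mathbb E(z_j)_+^2\le C\mu^2\quad(0\le j\le m),\qquad\sum_{j\le m}\mathbb EW_j\le C\mu^2.\tag{10}$$
For $\mu_0$ small, this implies $z_0\le1/2$, and hence $\theta_0\le3/2$.

Split $S=\sum_{j\le m}\gamma_j\mathbb EP_j$ into $S_1+S_2+S_3$, according to the events $\{z_{j-1}<\mu\}$, $\{\mu\le z_{j-1}\le1/2\}$ and $\{z_{j-1}>1/2\}$.

By the Cauchy–Schwarz inequality, Lemma 1(2) and (10),
$$\mathbb E\big[P_j\mathbb 1_{z_{j-1}>1/2}\big]\le C\mu\,k_j/j.\tag{11}$$
Hence $S_3\le C\mu S$.

Next, $P_j=\rho_j^d$. Inequality (5) with $t=z=\mu$ therefore gives
$$\mu^2S_2\le\sum_{j\le m}\mathbb EW_j+m\mu^{d+3}\le C\mu^2 .$$
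Hence $S_2\le C$.

To bound $S_1$, let $\Lambda(\theta)=-\log(\theta^*-\theta)$ for $\theta\le\theta^*-\mu$, and extend $\Lambda$ to the right with slope $1/\mu$. This function is convex, so
$$\mathbb E_{j-1}\Lambda(\theta_j)-\Lambda(\theta_{j-1})\ge\gamma_jP_j\,\Lambda'(\theta_{j-1})(u_j-p).$$
If $z_{j-1}<\mu$, then $\mu<D_{j-1}\le\alpha w+p\le\alpha(w+2p)$. By (3),
$$u_j-p\ge\min(\alpha,D_{j-1}/w)\ge D_{j-1}/(w+2p).$$
If $z_{j-1}\ge\mu$, then $\Lambda'(\theta_{j-1})(u_j-p)\ge-p/\mu\ge-1$. Summing over $j$, we obtain
$$\frac{S_1}{w+2p}-S_2-S_3\le\mathbb E\Lambda(\theta_m)-\Lambda(\theta_0)\le\log(1/\mu)+C .$$
The last inequality uses $\Lambda(\theta_0)\ge0$, the bound $\Lambda(\theta_m)\le\log(1/\mu)+(z_m)_+/\mu$, and (10).

Since $p\log(1/\mu)\le\mu\log(1/\mu)\le1$, the three bounds give
$$S\le w\log(1/\mu)+C+C\mu S .$$
For $\mu_0$ small, this first yields $S\le2\log(1/\mu)+2C$, and hence $\mu S\le C$. Substituting back gives (9).

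**Step 2: a bound on $\sum\bar\gamma_j^2$.** We keep the same code. On $\{z_{j-1}\le1/2\}$, (3) gives $u_j\ge\rho_j/4\ge P_j/4$. By (11) and Jensen's inequality, $\mathbb E[P_j^2\mathbb 1_{z_{j-1}\le1/2}]\ge(k_j/j)^2/4$. Thus
$$4\ge\mathbb E\theta_m-\theta_0\ge\frac1{16}\sum_{j\le m}\gamma_j(k_j/j)^2-pS .$$
Since $pS\le\mu S\le C$ and $\gamma_j\le1$, it follows that $\sum_{j\le m}\bar\gamma_j^2\le C$.

**Step 3: the slow code.** The bounds on $\theta_0$, $S$ and $\sum\bar\gamma_j^2$ concern the tuning only, so we may now run it on the slow code. There $D_0\ge1$, and $\bar F_x(\theta_{j-1})-p\le D_{j-1}$ whenever $D_{j-1}>0$.

Given all the inputs and the earlier outputs, the mean of $(D_j)_+$ is therefore at least $(1-\gamma_jI_j)(D_{j-1})_+$. We iterate this inequality, then use Lemma 1(1) and the bound $\log(1-y)\ge-y-y^2$ on $[0,1/2]$:
$$\mathbb E(D_m)_+\ge\prod_{j\le m}(1-\bar\gamma_j)\ge\exp\Big(-S-\sum_{j\le m}\bar\gamma_j^2\Big)\ge c\,\mu^{1/\kappa}.$$
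This proves (2).

**Step 4: the whole curve.** Let $m$ be the first integer in $[1,N]$ at which the conclusion of (2) fails. For $n<m$, the required bound holds by the choice of $m$. For $m\le n\le N$, (2) gives $R_n>m^{-2/(d+1)}$. If there is no such integer, $m=\lfloor N\rfloor$ is suitable. For $n>N$, apply Proposition 1. ∎

### A.4 Proof of Theorem 2: attaining the curves

Put $\mu_j=j^{-1/(d+1)}$ and $\mu=\mu_m$. The tuning starts from $\theta_0=0$ and has three phases.

**Phase 1: approach from below, until time $m$.** If $\kappa=\infty$, all steps in this phase are zero. Otherwise the steps are zero until $j_0=\lceil L^{4(d+1)}\rceil$, and for $j_0<j\le m$ we take
$$k_j=\lceil j^{1/(d+1)}\rceil,\qquad\gamma_j=\frac1{\kappa(d+1)k_j},\qquad\text{so that}\qquad\bar\gamma_j=\frac1{\kappa(d+1)j}.$$
We claim that
$$0\le D_t\le C(L^4\mu_t)^{1/\kappa}\qquad(1\le t\le m).\tag{12}$$
Only the case $\kappa<\infty$, $t>j_0$ needs a proof. The constants in this proof do not depend on $C_0$.

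By A4, $D_{j_0}=\theta^*\ge1/(2\kappa)$. Let $\tau$ be the first $t\ge j_0$ with $D_t<L^3\mu_t$. For $C_0$ large, $\tau>j_0$. For $j_0<j\le\min(\tau,m)$, define $y_j$ and $f_j$ by
$$D_j=(1-y_j)D_{j-1},\qquad f_j=\frac{\bar F_x(\theta_{j-1})-p}{D_{j-1}}.$$
Then $|y_j|\le L^{-3}$. By (4), $1/8\le f_j\le\kappa$, and $f_j\ge1$ when $D_{j-1}\le1/2$.

Lemma 1(3) gives $\gamma_jP_j=\bar\gamma_j(1+O(L^{-3/2}))$, and then A2 gives $\rho_j\le C\mu_j$. Since $p\le\mu_j$, Assumption A1 yields $u_j+p\le CD_{j-1}$ and
$$\mathbb E_{j-1}y_j=\bar\gamma_j\big(f_j+O(L^{-3/2})\big),\qquad\mathbb E_{j-1}y_j^2\le\frac{\gamma_j^2P_j(u_j+p)}{D_{j-1}^2}\le CL^{-3}\bar\gamma_j .$$
Moreover $\sum_{j\le m}\bar\gamma_j\le\log m\le L$.

Apply Lemma 2 with $\lambda=L^{-3/2}$ to the variables $\pm\frac12L^3\log(1-y_j)$, set to zero outside $(j_0,\min(\tau,m)]$. Both error terms in the lemma are $O(L^{5/2})$. Since $\log(1-y)=-y+O(y^2)$, we obtain, for $C_0$ large and $j_0\le s<t\le\min(\tau,m)$,
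$$\Big|\log\frac{D_t}{D_s}+\sum_{s<j\le t}\bar\gamma_jf_j\Big|\le CL^{-1/2}\le1.\tag{13}$$

With $f_j\le\kappa$, (13) gives
$$D_t\ge\frac{(j_0/t)^{1/(d+1)}}{2e\kappa}\ge\frac{L^4\mu_t}{2e\kappa}>L^3\mu_t .$$
Hence $\tau>m$. With $f_j\ge1/8$, (13) gives $D_t\le1/2$ as soon as $\sum_{j\le t}\bar\gamma_j\ge24$. From then on $f_j\ge1$. A last application of (13) gives $D_t\le C\exp(-\sum_{j\le t}\bar\gamma_j)$, which proves (12).

**Phase 2: the drop.** By (12), $D_m\le\delta_0:=\min(4,C(L^4\mu)^{1/\kappa})$, where we may take $C\ge1$. For each $\delta=\delta_0,\delta_0/2,\dots$ with $\delta\ge\mu$, run a stage with
$$q=p,\qquad\gamma=\frac{c_0\mu}{2L},\qquad\rho=\frac\mu{64},\qquad A=32 .$$
Lemma 4(a) applies because $p\le\mu\le\delta$. There are at most $L$ stages, of total length at most $CL^2m$. We have $D_j\le2\delta_0$ throughout, and $D_j\le\mu$ at the end.

It remains to bound the overshoot. An upward step from a position at least $\theta^*$ has conditional probability at most $(p+\rho)P_j\le2\mu P_j$. By Lemma 2 with $\lambda=1$, the phase contains at most $4\mu\sum P_j+L$ such steps, where the sum runs over times with nonzero step. Since $\gamma\sum P_j\le160L$, their total length is at most $CL\mu$. The phase starts at or below $\theta^*$, so $\theta_j\le\theta^*+CL\mu$ throughout.

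**Phase 3: correction.** Now $|D_j|\le\delta_1:=\min(4,CL\mu)$. Run the standard stages $(\delta,p)$ for $\delta=\delta_1,\delta_1/2,\dots$ During stage $\delta$, the error is at most $2\delta$.

By (8), each of the at most $L$ stages with $\delta\ge p$ has length at most $CLN$. A stage with $\delta<p$ has length at most $CLp\,\delta^{-(d+2)}$. Stage $\delta$ therefore ends before time $CL^2N+CLp\,\delta^{-(d+2)}$.

Collecting the three phases, and taking $C'$ large enough, we have
$$|D_n|\le\begin{cases}C\big(L^4\mu_{\min(n,m)}\big)^{1/\kappa}+CL\mu,&n\le C'L^2m,\\ CL\mu,&C'L^2m<n\le C'L^2N,\\ C(Lp/n)^{1/(d+2)},&n>C'L^2N.\end{cases}$$
Since $\ell\ge2$, each squared bound is at most $\ell^C\Pi_m(n/\ell^C)$ for a large $C$. The same is true of the contribution of the exceptional event, because $\psi_n^2\le\Pi_m(n)$. ∎

### A.5 Proofs of Corollaries 1 and 2

Let $\mu=m^{-1/(d+1)}$. The maximum of $t^{2\sigma/(d+1)}\Pi_m(t)$ over $0<t\le N$ is of order
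$$\max\big(\mu^{-2\sigma'},\,p^{-2\sigma}\mu^2\big),$$
whether $t$ is real or restricted to integers. This expression is smallest at $\mu=p^{\sigma/(1+\sigma')}\in[p,1]$, where it equals $p^{-\nu}$. Rounding $m$ down changes only the constants. Theorems 1 and 2 then give Corollary 1.

For the tunings of Corollary 2, $\bar\gamma_j\ge1/(4j)$. Hence (9) fails for some $m_0=m_0(d)$ with $m_0^{-1/(d+1)}\le\mu_0$. By Step 1 of Section A.3, $R_n>m_0^{-2/(d+1)}$ for $m_0\le n\le N$. Proposition 1 covers $n<m_0$. ∎

### A.6 Proof of Theorem 3: data-driven tunings

**Lower bound.** If $p>p_0$, then $N$ is bounded and Proposition 1 suffices. Let $p\le p_0$ and $R_m\le1$. If $\theta_0>1/2$, Lemma 3 with $J=[0,1/4]$, $b=1/4$ and $\tau=0$ gives $R_n\ge c$. We therefore suppose that $\theta_0\le1/2$.

Let $\tilde\theta_j$ be the nondecreasing trajectory obtained with uniform inputs when every answer $\xi_j$ is replaced by $1$. Let $\tau_t$ be the first time it exceeds $t$. On any code with these inputs and with $Y>t$ almost surely, $\theta_j=\tilde\theta_j$ for $j\le\tau_t$.

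On the slow code, the event $\{\tilde\theta_m\le1\}$ thus forces an error of at least $3/2$. Hence $\mathbb P(\tilde\theta_m>1)\ge1/2$.

Put $w=1/(8m)$. On $\{\tilde\theta_m>1\}$, every $t\in[1/2,1]$ satisfies $1\le\tau_t\le m$. Moreover $\tilde\theta_{\tau_t}>t+2w$, unless $t$ belongs to $\bigcup_{j=1}^m[\tilde\theta_j-2w,\tilde\theta_j]$. This union has length at most $1/4$. By Fubini's theorem, some deterministic $t\in[1/2,1]$ satisfies
$$\mathbb P\big(\tau_t\le m,\ \tilde\theta_{\tau_t}>t+2w\big)\ge1/4 .$$
Apply Lemma 3 with $J=[t,t+w]$, $b=t+w\ge\theta^*$ and $\tau=\min(\tau_t,m)$. It gives
$$R_n\ge\mathbb Eh(z_n)\ge c\,h(w)\ge c\,m^{-2}.$$

Finally take $m=\lfloor p^{-(d+1)/(d+2)}\rfloor$ and $n=\lfloor N\rfloor$. Either $R_m/\psi_m^2>m^{2/(d+1)}$, or $R_n/\psi_n^2\ge c(mp)^{-2}$. Both quantities are at least $c\,p^{-2/(d+2)}$.

**Upper bound.** Let $\eta=\frac12p^{(d+1)/(d+2)}\ge p/2$ and $\theta_0=0$. The tuning goes through rounds $\delta=1/2,1/4,\dots$ as long as $\delta\ge24L\eta$, and uses zero steps afterwards. In round $\delta$, the radius is $\delta/8$ and two operations alternate.

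- *Test.* With zero steps, collect the answers of $\lceil CL/\delta\rceil$ inputs falling in the ball. If the proportion of ones is less than $3\delta/4$, end the round.
- *Move.* Otherwise use the step $\eta$ until the first upward step.

By A1, A2 and Chernoff's bounds, each test uses at most $CL\delta^{-(d+1)}$ observations. It ends the round if $\bar F_x(\theta)\le\delta/2$, and it does not if $\bar F_x(\theta)\ge\delta$. By (4), the round therefore ends with $D_j<\delta$. A move starts only when $\bar F_x(\theta)>\delta/2>p$, so $\theta_j\le\theta^*+\eta$ at all times.

During a move, each update is upward with conditional probability at least $3\delta/8$. On the event of our convention, the move thus contains at most $3L/\delta$ downward steps and uses at most $CL\delta^{-(d+1)}$ observations. The downward steps total at most $3L\eta p/\delta\le\eta/4$, so the move raises the iterate by at least $\eta/4$.

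Round $\delta$ starts with $D_j\le6\delta$, so it contains at most $C\delta/\eta$ moves. Summing over rounds, it ends before time $CL\delta^{-d}/\eta$. The error is at most $7\delta$ during this round, and at most $CL\eta$ once no round remains. Hence
$$|D_n|\le CL\max\big\{\min(1,(n\eta)^{-1/d}),\,\eta\big\}\le CL\max\big\{(n\eta)^{-1/(d+1)},\,\eta\big\}.$$
For $n\le N$, this gives
$$|D_n|/\psi_n\le CL\max\big(\eta^{-1/(d+1)},\,\eta/p\big)\le CLp^{-1/(d+2)}.\qquad∎$$

### A.7 Proof of Theorem 4: moving the level

Run the standard stages $(\delta,\,p+\delta/64)$ for $\delta=4,2,1,\dots$ By Lemma 4, the error during stage $\delta$ is at most $2\delta$. By (8), this stage ends before time $CL(p\,\delta^{-(d+2)}+\delta^{-(d+1)})$. If time $n$ belongs to it, then
$$\delta\le C\max\big\{(Lp/n)^{1/(d+2)},\,(L/n)^{1/(d+1)}\big\}\le C\sqrt L\,\psi_n .\qquad∎$$

## B Recap of the constants

- $p=1-\alpha$ is the tail probability, and $\kappa$ is the ratio of the density bounds in A4.
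- $N=p^{-(d+1)}$ is the rank until which overshoots persist.
- $\psi_n^2$ is the minimax risk, up to a logarithm.
- $\bar n$ is the maximal budget, $\ell=2+\log(\bar n/p)$ and $L=C_0\ell$.
- $c_0$ is absolute. The constants $c_1$, $p_0$ and $\mu_0$ depend only on $d$. The constants $c$, $C$, $C'$ and $C_0$ depend only on $d$ and $\kappa$.
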